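# The Cost of Measuring the VC-dimension of a Learning Machine

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many training runs are needed to measure the VC-dimension of an arbitrary learning machine. Suppose the machine acts on $N$ inputs and we must tell dimension at most $h\ge\ln N$ from dimension at least $H$. When $\tau=Nh/H^2$ is below a constant, a single run on random labels suffices. When $\tau$ is large, $\tau^{(1+o(1))h}$ runs are sufficient, and they are necessary for every adaptive randomized experiment. Thus the experiment of Vapnik, Levin and Le Cun has, up to a constant, the best resolution obtainable at subexponential cost, and measuring the dimension within a constant factor is essentially as costly as exhaustive search. For linear classifiers on arbitrary inputs, the best factor obtainable at polynomial cost is exactly 2.

## 1 Introduction.

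The VC-dimension controls the difference between training error and test error (Vapnik and Chervonenkis, 1971), but it can be calculated for few machines. Vapnik, Levin and Le Cun (1994) proposed to measure it instead. They train the machine on data in which half of the labels have been reversed, record how well it fits, and infer the dimension from a conjectured formula. Their design was refined by Shao, Cherkassky and Li (2000). McDonald, Shalizi and Schervish (2011) analyzed the estimate under the assumption that the formula is right. Related experiments are now a common way of probing large networks (Zhang et al., 2017; Nakkiran et al., 2020).

All this work raises one question. How much can training experiments, of any design, reveal about the VC-dimension, and at what cost? In this paper we answer it for machines that minimize the empirical risk.

Let $X$ be a pool of $N$ inputs. Let $Q(N,h,H)$ be the number of training runs needed to tell whether the VC-dimension of a machine on $X$ is at most $h$ or at least $H$. The cost is governed by

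$$\tau=\frac{Nh}{H^2}.$$

We prove that, for a universal constant $c>0$ and all $h\ge\ln N$,

$$Q=1\quad\text{if }\tau\le c,\qquad\qquad \ln Q=h\ln\tau+O(h\ln\ln\tau)\quad\text{if }\tau\ge100. \tag{1}$$

The upper bound comes from a new measurement method that assumes no formula for the deviation. The lower bound holds for all methods. It also holds for the *effective* VC-dimension that Vapnik, Levin and Le Cun set out to measure.

The complexity of the VC-dimension has been studied when the machine is given as a table (Papadimitriou and Yannakakis, 1996) or as a circuit (Mossel and Umans, 2002). Here it can only be trained, and the bounds are unconditional. The first half of (1) follows from classical estimates of the maximal deviation, a statistic studied for model selection by Bartlett, Boucheron and Lugosi (2002). Barvinok and Samorodnitsky (2001) used the same statistic to estimate the cardinality of a set. To our knowledge both bounds in the second half of (1) are new.

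Several ingredients have precedents. Our method lists labelings by consistency tests, as in (Attias, Hanneke and Ramaswami, 2025), and then measures local deviations in the sense of Koltchinskii and Panchenko (2000). Our lower bound hides part of the machine behind a random family of functions. Random hiding underlies the oracle bounds for convex bodies of Brieden et al. (2001). Closest in technique is Okoroafor (2026), who hides planted functions behind a random code to bound the sample size for multicalibration. To obtain the exact exponent we use a *sparse* random family, whose small VC-dimension was exploited by Komlós, Pach and Woeginger (1992), together with a change of measure.

Section 2 describes the method and Section 3 the lower bound. Section 4 draws the consequences and gives the corresponding law for experiments that only test for a perfect fit. Section 5 treats linear classifiers. The proofs of the theorems are in the appendices.

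## 2 Estimation of the VC-dimension from the Maximum Deviation.

A machine is a nonempty set $F$ of functions from $X$ to $\{0,1\}$. Its VC-dimension $\mathrm{VC}(F)$ is the size of the largest subset of $X$ on which it realizes every labeling. In a *run* we submit a list of labeled inputs, with repetitions allowed. The machine returns a function in $F$ with the fewest errors, breaking ties lexicographically. An *experiment* is a randomized procedure that chooses each run in the light of the earlier ones. Its computation is not restricted.

**Definition.** For integers $1\le h<H\le N$, let $Q(N,h,H)$ be the least number of runs with which an experiment can answer "small" on every machine with $\mathrm{VC}(F)\le h$, and "large" on every machine with $\mathrm{VC}(F)\ge H$, each with probability at least $2/3$.

Let $\varepsilon=(\varepsilon_x)_{x\in X}$ be independent fair signs, and give $x$ the label $(1+\varepsilon_x)/2$. One run measures

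$$Z=\max_{f\in F}\sum_{x}\varepsilon_x\,(2f(x)-1)=N-2\,(\text{least number of errors}).$$

For $N=2l$, the ratio $Z/N$ is distributed as the maximal deviation between the error rates on two randomly labeled half-samples. This is the statistic of Vapnik, Levin and Le Cun. Our method distinguishes three cases.

**Case 1** ($\tau$ is small). We have $\mathrm{VC}(F)\le EZ\le C\sqrt{N\,\mathrm{VC}(F)}$, so it suffices to compare $Z$ with a threshold.

**Case 2** (intermediate $\tau$). A small machine may now have a greater deviation than a large one. We draw $m$ inputs, with $m$ of order $h\tau\ln^2\tau$, and list the labelings that $F$ realizes on them. If there are too many, the machine is large. Otherwise the labelings divide $F$ into *cells*, and for each cell $V$ we measure

$$D_V(\varepsilon)=\max_{f,g\in V}\sum_x\varepsilon_x\,(f(x)-g(x)). \tag{2}$$

Every cell of a small machine has a small deviation. Some cell of a large machine retains a deviation of order $H$.

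**Case 3** ($\tau$ is so large that $m\ge N$). We list the functions of $F$ on all of $X$.

The following theorem is proved in Appendix 1.

**Theorem 1.** *There are universal constants $c,C>0$ with the following properties. If $\tau\le c$, then $Q(N,h,H)=1$. For every $\tau$, with $t=\max(\tau,e)$,*

$$Q(N,h,H)\le 6N\,\bigl(C\,t\ln^2t\bigr)^h. \tag{3}$$

*The experiments use only the number of errors in each run.*

## 3 Hidden Capacity and the Effective VC-dimension.

The effective VC-dimension is the least VC-dimension of the machine on a subset of the inputs of measure close to one. One might hope that it is easier to measure, since it discards rare inputs. Our lower bound allows half of the inputs to be discarded. The proof is in Appendix 2.

**Theorem 2.** *If $\tau\ge100$, then*

$$Q(N,h,H)\ge\frac1{64N^4}\left(\frac{\tau}{60\ln\tau}\right)^h. \tag{4}$$

*This holds even if the examples may carry arbitrary real weights, and even if the answer "large" is required only for machines that have VC-dimension at least $H$ on every subset of at least $N/2$ inputs.*

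The small machine $F_0$ in the proof consists of about $\mu^{-h}$ random functions, each equal to 1 on a fraction $\mu$ of the inputs. The large machine is $F_0\cup\Gamma$, where $\Gamma$ is a union of random subcubes of dimension about $4H$. For any training set, the best function of a random subcube has independent coordinates, and its distribution is close to that of a random member of $F_0$. It therefore rarely beats all of $F_0$, and training does not reveal it.

## 4 The Law of the cost of measurement.

Theorems 1 and 2 give (1). We note four consequences.

**The original experiment is optimal.** One run separates dimension $h$ from dimension $C\sqrt{Nh}$. If $h<H\le\sqrt{Nh}/100$, then $\tau\ge10^4$, and (4) requires at least $e^h/(64N^4)$ runs. So no subexponential choice of sample sizes, labels, weights or fitted curves improves the guaranteed resolution by more than a constant.

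**Accurate measurement requires exhaustive search.** Let $h\ge\ln N$ and $N/h\to\infty$. If $H/h$ is a constant, or even $(N/h)^{o(1)}$, then

$$Q=(N/h)^{(1+o(1))h}.$$

This is the cost of listing all the functions of a machine of dimension $h$.

**Polynomially many runs give a factor of order $\sqrt{N/\ln N}$, and no better.** Put $\kappa=\sqrt{N/\ln N}$ and test each $h\ge1$ against $H=\lceil\kappa h\rceil$, counting the answer as "small" when $H>N$. Here $\tau\le(\ln N)/h$. Either $\tau\le c$ and one run suffices, or $h=O(\ln N)$ and the logarithm of (3) is $O(\ln N+h+h\tau)=O(\ln N)$. Repeat each test $O(\ln N)$ times and take majorities. If $\mathrm{VC}(F)\ge1$, the first $h$ declared small satisfies $h\le\mathrm{VC}(F)\le\kappa h$ with high probability. Conversely, (4) with $h=\lceil k\ln N\rceil$ and $H=\lfloor\sqrt{Nh}/100\rfloor$ shows that a factor of order $\kappa/\sqrt k$ costs at least $N^{k-4}/64$ runs.

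**A measured dimension cannot certify the fast rate of learning.** Let the inputs be uniform on $N=2l$ points, and let $l$ examples be labeled by a function of the machine. For $F_0$ the expected error $h/(l+1)$ is attainable (Haussler, Littlestone and Warmuth, 1994). For $F_0\cup\Gamma$, draw the target uniformly from a subcube of dimension at least $H$. Each free coordinate is unseen with probability at least $1/2$, so every learner has expected error at least $H/(4N)$. With $H=\lfloor\sqrt{Nh}/100\rfloor$ this is of order $\sqrt{h/l}$. Telling the two machines apart takes $e^h/(64N^4)$ runs. Hence no cheaper experiment made before the task is known can guarantee, for every machine, the rate $h/l$ in place of $\sqrt{h/l}$.

Capacity is also probed by asking only whether a labeled set can be fitted perfectly (Cover, 1965). This is the weak consistency oracle of Daskalakis and Golowich (2024). Let $Q_0(N,h,H)$ be the cost of measurement when each run returns only that bit. It obeys a different law, proved in Appendix 3.

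**Theorem 3.** *If $\sigma=N/H\ge100$, then for a universal constant $C$,*

$$\frac1{64N^4}\left(\frac{\sigma}{11\ln\sigma}\right)^h\le Q_0(N,h,H)\le2N\,(C\sigma\ln\sigma)^h. \tag{5}$$

Since $\sigma=\tau H/h$, counting errors saves a factor of roughly $(H/h)^h$. When $\sqrt{Nh}\ll H\ll N$, one measurement of the maximal deviation does the work of exponentially many tests of perfect fit.

## 5 Measuring the VC-Dimension of a Linear Classifier

The experiments of Vapnik, Levin and Le Cun used linear classifiers behind a fixed preprocessor. Call $F$ *linear* if

$$F=\{x\mapsto\theta(\alpha\cdot\varphi(x)):\ \alpha\in R^n\}$$

for some unknown $n$ and $\varphi:X\to R^n$. Here $\theta(u)=1$ for $u>0$ and $\theta(u)=0$ otherwise. The VC-dimension of such a machine is the rank $r$ of the vectors $\varphi(x)$. We do not assume that they are in general position.

A *sweep* goes through a set of inputs in order. It keeps an input if both of its labels can be fitted together with the labeled inputs kept so far, and in that case gives it a fair random label. The other inputs are dropped. Starting from $X$, we perform $8N$ sweeps with fresh labels, each on the inputs kept by the previous one. We report the number $s$ of inputs that remain. Appendix 4 proves the following.

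**Theorem 4.** *For every linear machine this experiment uses at most $16N^2$ tests of perfect fit, and $r\le s\le2r$ with probability at least $1-e^{-2N}$. The factor 2 is optimal: if $\gamma>0$ and $(1+\gamma)N/2\le r<N$, then telling linear machines of dimension $r$ from those of dimension $N$ takes at least $e^{\gamma^2N/2}/3$ runs.*

The theorem does not survive arbitrary constraints on the weights. Indeed, every machine is a linear classifier whose weight vector is constrained to be a coordinate vector.

## 6 Conclusion

Measuring the VC-dimension has two regimes. Down to a resolution of order $\sqrt{Nh}$, one run on random labels is enough. Beyond that point the cost is exponential, and asymptotically each halving of $H$ multiplies it by about $4^h$. The maximal deviation, measured within cells, attains the optimal exponent throughout. An inexpensive and accurate method must therefore use some structure of the machine, as the sweep does for linear classifiers.

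Our bounds differ by a factor $(\ln\tau)^{O(h)}$ and a fixed power of $N$. We have not determined the second-order term in (1), or the exact exponent when $h$ is much smaller than $\ln N$. The hard machines are random constructions, and it remains open whether fully trainable multilayer networks behave like them or like linear classifiers.

## 7 Appendix 1. Proof of Theorem 1.

We use four published results. In the first three, $\mathrm{VC}(F)\le h$ and $C_1\ge e$, $C_2$ are universal constants.

**(a)** On $m\ge h$ points, $F$ realizes at most $\sum_{i\le h}\binom mi\le(em/h)^h$ labelings (Sauer, 1972).

**(b)** Let $u\ge3$ and draw $m\ge uh$ points independently and uniformly from $X$. With probability at least $0.9$, any two functions of $F$ that agree on them differ on at most $C_1N(\ln u)/u$ points. This is the bound of Blumer et al. (1989) applied to the sets $\{f\ne g\}$, which have at most $(2em/h)^{2h}$ traces on $2m$ points.

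**(c)** For $0<a\le1$,

$$E\max\Bigl\{\sum_x\varepsilon_x(f(x)-g(x)):\ f,g\in F,\ |\{f\ne g\}|\le aN\Bigr\}\le C_2\sqrt{aNh\ln(e/a)}.$$

This is the entropy integral of Dudley (1967), taken up to radius $\sqrt{aN}$, with the covering bound $(C/\delta)^{2h}$ at Euclidean radius $\delta\sqrt N$ (Haussler, 1995).

**(d)** Suppose a function of $n$ independent variables changes by at most $b$ when one variable changes. Then it deviates from its mean by $v$ or more in a given direction with probability at most $\exp(-2v^2/(nb^2))$ (McDiarmid, 1989).

**Case 1.** If $\mathrm{VC}(F)\le h$, then (c) with $a=1$ gives $EZ\le2C_2\sqrt{Nh}$. If $F$ shatters a set $S$ of size $H$, choose a function that fits the labels on $S$, the choice depending only on those labels. The other terms have mean zero, so $EZ\ge H$.

By (d), $Z$ deviates from its mean by $2\sqrt N$ in a given direction with probability at most $e^{-2}<1/3$. So a threshold on $Z$ succeeds when $H>(2C_2+4)\sqrt{Nh}$. We may take $c=(2C_2+5)^{-2}$.

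For (3), let $A$ be a large universal constant and put

$$L=\ln t,\qquad u=AtL^2,\qquad m=\lceil uh\rceil,\qquad K=(2eu)^h.$$

Note that $\ln u\le(\ln A+3)L$. Let $R=X$ if $m\ge N$, and otherwise let $R$ consist of $m$ independent uniform points.

List the realizable labelings of $R$ by adding one point at a time and testing both extensions of each labeling found so far. If more than $K$ labelings appear at some stage, answer "large". By (a), this never happens for a small machine. The listing costs at most $2NK$ runs.

**Case 3.** If $R=X$ and the listing is completed, we know $F$ and can compute its dimension.

**Case 2.** Suppose $m<N$ and the listing is completed. For a cell $V$, submit its labeling of $R$ repeated $N+1$ times, together with all of $X$ labeled by $\varepsilon$. The minimizer lies in $V$. Let $e_+$ be its number of errors, and let $e_-$ be the corresponding number for $-\varepsilon$. Then

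$$D_V(\varepsilon)=N-e_+-e_-.$$

Do this for every cell and for two independent vectors $\varepsilon$. Answer "large" if some $D_V(\varepsilon)\ge H/2$, and "small" otherwise. The total cost is at most $2NK+4K\le6NK$, which has the form (3).

Let $\mathrm{VC}(F)\le h$. On the event in (b), apply (c) with $a=C_1(\ln u)/u$, which is at most 1 for large $A$. Since $\ln(e/a)\le\ln u$ and $Nh=\tau H^2$,

$$E_\varepsilon\max_VD_V\le C_2\sqrt{C_1}\;H\sqrt{\frac\tau u}\,\ln u\le C_2\sqrt{C_1}\,\frac{\ln A+3}{\sqrt A}\,H\le\frac H{20}.$$

By Markov's inequality the answer is wrong with probability at most $0.1+2\cdot0.1<1/3$.

Now let $F$ shatter a set $S$ of size $H$. Since $m<N$, we have $u<N/h=\tau(H/h)^2$, and so $H>\sqrt A\,Lh$. Therefore, for large $A$,

$$1\le\ln K\le(\ln A+5)Lh\le H/100. \tag{6}$$

Fix a cell $V$ whose set $B$ of labelings of $S$ has at least $2^H/K$ elements. Let $y=(1+\varepsilon)/2$ on $S$, and let $\rho$ be the Hamming distance from $y$ to $B$. Since $P(\rho=0)\ge1/K$, (d) gives

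$$E\rho\le\sqrt{H\ln K/2}<0.08H.$$

By (6) we have $H\ge100$, so (d) also gives $P(\rho>H/4)\le\exp(-2\cdot0.17^2H)<0.005$. The same holds for $1-y$. Hence, with probability at least $0.99$, the cell contains one function within $H/4$ of $y$ on $S$ and one within $H/4$ of $1-y$. Writing $\varepsilon=(\varepsilon_S,\varepsilon')$, we then have $D_V(\varepsilon_S,0)\ge H/2$.

The function $D_V$ is convex, so

$$D_V(\varepsilon_S,\varepsilon')+D_V(\varepsilon_S,-\varepsilon')\ge2D_V(\varepsilon_S,0).$$

By symmetry, $D_V(\varepsilon)\ge H/2$ with probability at least $0.495$. With two independent vectors the answer is right with probability at least $1-0.505^2>2/3$. This proves Theorem 1.

## 8 Appendix 2. Proof of Theorem 2.

Identify functions with points of $\{0,1\}^N$. The weighted number of errors of $f$ on a training set equals a constant minus $w\cdot f$, for some $w\in R^N$. Lexicographic tie-breaking amounts to a small perturbation of $w$ that does not depend on the machine. We may therefore assume that all $2^N$ values $w\cdot f$ are distinct, and that a run returns the maximizer in $F$.

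A *threshold set* is a set $\{f\in\{0,1\}^N:w\cdot f>b\}$. For $N\ge2$ there are at most $2^{N^2}$ of them, by the count of Cover (1965). Let $\nu$ be the product measure on $\{0,1\}^N$ with all means equal to $\mu\le1/2$, and put

$$\delta=8N^3\mu^h.$$

In this appendix and the next we have $N\ge100$ and $H\ge2$.

**Lemma 1.** *If $\delta<1$, there is a machine $F_0$ with $\mathrm{VC}(F_0)\le h$ that meets every threshold set of $\nu$-measure at least $\delta$.*

*Proof.* Draw $M=\lfloor\mu^{-h}/(2N)\rfloor$ functions independently from $\nu$. Since $\delta<1$, we have $M\ge\mu^{-h}/(4N)$, and so $M\delta\ge2N^2$. The probability of missing some threshold set of measure at least $\delta$ is at most $2^{N^2}e^{-2N^2}<1/4$.

If a set of $h+1$ points is shattered, its $h+1$ labelings with exactly one zero are realized by different draws. A given draw realizes a given such labeling with probability at most $\mu^h$. So some set of $h+1$ points is shattered with probability at most $N^{h+1}(M\mu^h)^{h+1}\le1/4$. ∎

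Put $a=2H/N$ and suppose that $a\le\mu$. In a *random subcube*, each coordinate is independently free with probability $2a$, fixed at 1 with probability $\mu-a$, and fixed at 0 otherwise. Let $\Gamma$ be the union of $2N$ independent random subcubes.

**Lemma 2.** *Suppose that, for each fixed run, adding one random subcube to $F_0$ changes the answer with probability at most $\pi$. Then an experiment with the guarantee required in Theorem 2 needs at least $1/(8N\pi)$ runs.*

*Proof.* Fix $X^*\subset X$ with $|X^*|\ge N/2$. The number of free coordinates of one subcube in $X^*$ is binomial with mean at least $2H$. By Chernoff's bound it is below $H$ with probability at most $e^{-H/4}\le e^{-1/2}$. This happens for all $2N$ subcubes with probability at most $e^{-N}$. So, with probability at least $1-(2/e)^N\ge7/8$, every such $X^*$ contains $H$ free coordinates of some subcube. In that event $F_0\cup\Gamma$ has VC-dimension at least $H$ on every such $X^*$.

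The experiment must therefore answer "large" with probability at least $7/12$ on $F_0\cup\Gamma$, and with probability at most $1/3$ on $F_0$.

Fix its random choices. The runs it makes on $F_0$ do not depend on $\Gamma$. Its executions on the two machines coincide unless some subcube changes the answer to one of those runs. With $Q$ runs this has probability at most $2NQ\pi$. Hence $2NQ\pi\ge7/12-1/3=1/4$. ∎

Now put $L=\ln\tau$ and $\mu=8L/\tau$. For $\tau\ge100$ we have $1/\tau\le\mu\le1/2$. Moreover

$$\frac{La}{\mu}=\frac h{4H}\le1,\qquad\qquad\frac{2La^2N}{\mu}=h. \tag{7}$$

In particular $a\le\mu$. If $\delta\ge1$, the right side of (4) is less than 1 and there is nothing to prove. So assume $\delta<1$ and take $F_0$ from Lemma 1.

Fix $w$. The threshold set

$$T=\Bigl\{f:\ w\cdot f>\max_{g\in F_0}w\cdot g\Bigr\}$$

misses $F_0$, so $\nu(T)<\delta$. A subcube changes the answer exactly when its best function lies in $T$. That function sets a free coordinate to 1 if $w_x>0$ and to 0 if $w_x<0$. Its law $\nu_w$ is therefore a product measure with means $\mu\pm a$.

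Let $p=d\nu_w/d\nu$. With $b=\pm a$, one coordinate contributes to $E_\nu\,p^L$ the factor

$$\mu\Bigl(1+\frac b\mu\Bigr)^L+(1-\mu)\Bigl(1-\frac b{1-\mu}\Bigr)^L\le\mu e^{Lb/\mu}+(1-\mu)e^{-Lb/(1-\mu)}\le1+\frac{2L^2a^2}{\mu}.$$

Here we used (7), $\mu\le1/2$, and $e^z\le1+z+z^2$ for $|z|\le1$. The linear terms cancel. By the second identity in (7),

$$(E_\nu\,p^L)^{1/L}\le e^h.$$

Also $\delta\ge\tau^{-h}$, so $\delta^{-1/L}\le e^h$. Hölder's inequality now gives

$$\nu_w(T)\le\nu(T)^{1-1/L}\,(E_\nu\,p^L)^{1/L}\le\delta e^{2h}\le8N^3\left(\frac{60\ln\tau}{\tau}\right)^h.$$

Lemma 2, with this value of $\pi$, gives (4). This proves Theorem 2.

## 9 Appendix 3. Proof of Theorem 3.

For the upper bound, put $m=\lceil Ah\sigma\ln\sigma\rceil$ with $A$ a large constant. If $m\ge N$, proceed as in Case 3. Otherwise list the labelings of a uniformly random set $R$ of $m$ inputs. Answer "large" as soon as more than $(em/h)^h$ appear, and "small" if that never happens. The cost is as stated, and a small machine is never called large.

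Suppose a set $S$ of size $H$ is shattered. Then $|R\cap S|$ has mean $m/\sigma\ge A$ and variance at most its mean. By Chebyshev's inequality it exceeds $m/(2\sigma)$ with probability at least $2/3$. In that event the number of labelings is at least

$$2^{m/(2\sigma)}\ge\sigma^{Ah(\ln2)/2}>(2eA\sigma\ln\sigma)^h\ge(em/h)^h.$$

For the lower bound, use the construction of Appendix 2 with $L=\ln\sigma$, $a=2/\sigma$ and $\mu=2aL\le1/2$. As before we may assume $\delta<1$.

The functions that fit a given labeled set form a threshold set $T$. If $F_0$ meets $T$, the answer cannot change. Otherwise $\nu(T)<\delta$. A random subcube permits the label 1 at a given point with probability $\mu+a$, and the label 0 with probability $1-\mu+a$. We have

$$\mu^{-1/L}\ge1+\frac{\ln2}{L}\ge1+\frac a\mu,\qquad\qquad(1-\mu)^{-1/L}\ge1+\frac\mu L\ge1+\frac a{1-\mu}.$$

Thus $\mu+a\le\mu^{1-1/L}$ and $1-\mu+a\le(1-\mu)^{1-1/L}$. Multiplying over the distinct labeled points, the subcube meets $T$ with probability at most

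$$\nu(T)^{1-1/L}\le\delta e^h\le8N^3\left(\frac{11\ln\sigma}{\sigma}\right)^h.$$

The proof of Lemma 2 applies unchanged to tests of perfect fit, and gives (5).

## 10 Appendix 4. Proof of Theorem 4.

During a sweep the labeled inputs kept so far can always be fitted. Suppose $\varphi(x)$ is outside the span of their vectors. Adding to $\alpha$ a vector orthogonal to that span can then give $x$ either label, so $x$ is kept. Every sweep therefore preserves the span, and $s\ge r$.

Suppose a sweep starts with $j\ge2r+1$ inputs. It drops none of them only if a uniformly random labeling of all $j$ can be fitted. By (a) this has probability at most

$$2^{-j}\sum_{i\le r}\binom ji\le\frac12.$$

If $s>2r$ at the end, fewer than $N$ of the $8N$ sweeps dropped an input, although each had conditional probability at least $1/2$ of doing so. By comparison with a binomial variable and (d), this has probability at most $e^{-9N/4}$. Each sweep uses at most $2N$ tests.

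For the lower bound, the machine of rank $N$ realizes every labeling. It answers the run $w$ with the labeling $y_w=(\theta(w_x))_{x\in X}$. To construct a machine of rank $r$, take $N$ vectors in general position in $R^r$ and multiply them by independent fair signs. By the count of Cover (1965), a fixed labeling fails to be realizable with probability at most

$$P\{\mathrm{Bin}(N-1,1/2)\ge r\}\le e^{-\gamma^2N/2}.$$

When $y_w$ is realizable, the two machines give the same answer. As in Lemma 2, their executions differ with probability at most $Qe^{-\gamma^2N/2}$, and this must be at least $1/3$. This proves Theorem 4.
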